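# THE AUXILIARY PRINCIPLE FOR EQUILIBRIUM PROBLEMS WITH VANISHING TRIANGLE DEFECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mastroeni's convergence theorem for the auxiliary problem principle assumes a quadratic bound on $f(x,z)-f(x,y)-f(y,z)$. Under his other hypotheses, with a continuous auxiliary function and nonincreasing, vanishing, nonsummable steps, we prove strong convergence for any bound that tends to zero with the size of the triangle and grows at most quadratically. If the bound does not tend to zero, no deterministic method based on the functions $f(\cdot,y)$ converges on all such problems in $\ell^2$. For bounds of order $p\in(0,2)$ and the Hilbert auxiliary function, we determine the worst-case rate of the iteration, up to a logarithm when $p=1$.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. We deal with the equilibrium problem (for short, EP):

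$$\text{find } y^*\in K \ \text{ s.t. } f(x,y^*)\ge 0,\quad \forall x\in K. \tag{EP}$$

Variational inequalities correspond to $f(x,y)=\langle F(y),x-y\rangle$, and the minimization of a function $h$ corresponds to $f(x,y)=h(x)-h(y)$.

Mastroeni [8] carried Cohen's auxiliary problem principle [4] over to EP. Given an auxiliary function $G$, the point $y^{k+1}$ minimizes $\epsilon f(\cdot,y^k)-\langle G'(y^k),\cdot\rangle+G$ on $K$. His analysis rests on the quantity

$$\Delta(x,y,z):=f(x,z)-f(x,y)-f(y,z),$$

which we call the *triangle defect*, and on the following conditions, required for all $x,y,z\in K$:

- (i) $f(\cdot,y)$ is convex and l.s.c.;
- (ii) $f(x,\cdot)$ is continuous on the intersection of $K$ with each finite-dimensional subspace;
- (iii) $f(x,y)+f(y,x)\le -a\|x-y\|^2$, with $a>0$;
- (iv) $G$ is strongly convex on $K$, with modulus $b>0$;
- (v) $\Delta(x,y,z)\le\alpha\|x-y\|^2+\beta\|y-z\|^2$.

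Theorem 3.1 of [8] gives strong convergence when $\epsilon\le b/(2\alpha)$ and $\beta<a$.

Muu and Quoc [9] obtained a linear rate under a restriction of the same kind on the constants. Hieu [7, Corollary 4.1] allowed vanishing nonsummable steps and strongly pseudomonotone bifunctions in Hilbert spaces, under the stronger bound $\Delta(x,y,z)\le L\|x-y\|\|y-z\|$. Other methods rely on regularity of $f$ itself, such as Hölder continuity [1] or bounded subgradients [13]. Extragradient schemes [11] solve two auxiliary problems per iteration. Among them, the finite-dimensional method of Stonyakin et al. [14] tolerates an additive error in (v), and can therefore handle nonquadratic defects.

Our purpose is to find out how much of (v) the original iteration needs. We replace (v) by a qualitative condition, which does not imply continuity of $f$ in either variable:

- (v′) on each bounded subset of $K$, the function $\Delta$ is bounded above, and its supremum over the triples with $\|x-y\|,\|y-z\|\le t$ tends to $0$ as $t\downarrow0$.

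In Section 2 we show that the defects met along the iteration telescope, up to a small remainder. In Section 3 we deduce strong convergence for all nonincreasing, vanishing, nonsummable steps, under (i), (iv), (v′) and a weakened form of (iii). If $K$ is unbounded and the hypotheses hold only on bounded sets, the first step must be small or restarts must be used. We also treat defects of order $p\in(0,2)$. Under (i)–(iv), with $G'$ Lipschitz and suitable steps, the error is

$$O(n^{-\gamma}),\qquad \gamma:=\frac{\min\{p,1\}}{2(2-p)}, \tag{1}$$

with an extra factor $\log n$ when $p=1$.

Section 4 shows that these results are sharp. A constant step can fail for every bound that is not quadratic at the origin. If the bound does not vanish at the origin, every deterministic method using only the functions $f(\cdot,y)$ fails on some problem in $\ell^2$. The exponent (1) is the best possible for the iteration and, when $p\le1$, it is the best dimension-free exponent for all such methods. Section 5 contains applications; in particular, (v′) follows from (i)–(iii) in finite dimension.

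We now fix the notation. Throughout, $G:X\to\mathbb R$ is convex, continuous and Gateaux differentiable, and

$$H(x,y):=G(x)-G(y)-\langle G'(y),x-y\rangle .$$

Condition (iv) means that $H(x,y)\ge\frac b2\|x-y\|^2$ on $K\times K$. Since $G$ is locally Lipschitz, $H(u,x)\to0$ as $x\to u$.

Under (i)–(iii), EP has a unique solution $y^*$ (see [2, 8]), and (iii) gives

$$f(y^*,x)\le-a\|x-y^*\|^2,\quad\forall x\in K. \tag{2}$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)/t^2$ is nonincreasing for $t>0$. It satisfies

$$\omega(t)\le\omega(s)\,(1+t^2/s^2),\quad\forall t\ge0,\ s>0. \tag{3}$$

We say that $f$ *has defect $\omega$ on* $C\subseteq K$ iff

$$\Delta(x,y,z)\le\omega(\max\{\|x-y\|,\|y-z\|\}),\quad\forall x,y,z\in C.$$

Let $\omega_0\ge0$ be nondecreasing, with $\omega_0(0+)=0$ and $\omega_0(t)\le c(1+t^2)$. Then $\omega(t):=\sup_{\lambda\ge1}\lambda^{-2}\omega_0(\lambda t)$ is a modulus that majorizes $\omega_0$. Moreover $\omega(0+)=0$, because $\omega(t)\le\omega_0(\lambda t)+c(\lambda^{-2}+t^2)$ for each $\lambda\ge1$. Hence (v′) says exactly that on each bounded set $f$ has some defect $\omega$ with $\omega(0+)=0$.

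## 2 The auxiliary problem and the triangle defect

We begin with the basic estimate for one auxiliary problem. It is the usual consequence of the three-point identity of Chen and Teboulle [3], and it needs no differentiability of $f$.

**Lemma 2.1** *Let (i) and (iv) hold, let $C\subseteq K$ be closed and convex, and let $y\in C$, $\epsilon>0$. Then $\epsilon f(\cdot,y)+H(\cdot,y)$ has a unique minimizer $y^+$ on $C$, and for all $u\in C$*

$$H(u,y^+)+\frac b2\|y^+-y\|^2\le H(u,y)+\epsilon f(u,y^+)+\epsilon\Delta(u,y^+,y). \tag{4}$$

**Proof.** The objective is l.s.c. and strictly convex. It is coercive, since $f(\cdot,y)$ has a continuous affine minorant. So $y^+$ exists and is unique. Compare $y^+$ with $y^++t(u-y^+)$, use the convexity of $f(\cdot,y)$, divide by $t$ and let $t\downarrow0$. This gives

$$\epsilon[f(u,y)-f(y^+,y)]+\langle G'(y^+)-G'(y),u-y^+\rangle\ge0 .$$

The square bracket equals $f(u,y^+)+\Delta(u,y^+,y)$, and the pairing equals $H(u,y)-H(u,y^+)-H(y^+,y)$. $\Box$

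The triangle in (4) has a long side, so its defect need not be small when $y^+$ is close to $y$. Bounding such a term separately at each iteration is what leads to restrictions like $\beta<a$. We will bound sums of these terms instead. For $\rho>0$ and $N=2^m$, $m\ge0$, put

$$W_N(\rho):=\sum_{j=0}^m2^{-j}\,\omega(2^j\rho/N).$$

The $j$-th term is at most $2^{-j}\omega(\rho)$. By dominated convergence,

$$\omega(0+)=0\quad\Longrightarrow\quad \lim_{N\to\infty}W_N(\rho)=0. \tag{5}$$

The next proof uses the dyadic cancellation of the sewing lemma [5]. It then builds a potential from chains, as Rockafellar does for cyclically monotone mappings [12, Theorem 24.8].

**Proposition 2.1** *Let $f$ have defect $\omega$ on $C$. Let $u\in C$, $\rho>0$, $N=2^m$ and $A\ge2W_N(\rho)$. Then there is a function $R:C\to\mathbb R$ such that, for all $x,y\in C$,*

$$0\le R(x)\le NA\Big(1+\frac{\|x-u\|^2}{\rho^2}\Big), \tag{6}$$

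$$\Delta(u,x,y)\le R(y)-R(x)+A\Big(1+\frac{\|x-u\|^2+N^2\|x-y\|^2}{\rho^2}\Big). \tag{7}$$

**Proof.** Denote the last term of (7) by $Q(x,y)$. We first show that for any $x_0,\dots,x_N\in C$,

$$\sum_{i=1}^N\Delta(u,x_i,x_{i-1})\le\sum_{i=1}^NQ(x_i,x_{i-1}). \tag{8}$$

Put $S:=\sum_{i=1}^N\|x_i-x_{i-1}\|^2$ and $T:=\sum_{i=1}^N\|x_i-u\|^2$. The definition of $\Delta$ gives the identity

$$\Delta(u,x,y)+\Delta(u,y,z)=\Delta(u,x,z)+\Delta(x,y,z).$$

Merging adjacent terms by this identity, in $m$ rounds, we write the left side of (8) as

$$\Delta(u,x_N,x_0)+\sum_{j=0}^{m-1}\ \sum_{l=1}^{N/2^{j+1}}\Delta\big(x_{2l\cdot2^j},\,x_{(2l-1)2^j},\,x_{(2l-2)2^j}\big).$$

Let $S_{jl}$ be the part of $S$ with $(2l-2)2^j<i\le2l\cdot2^j$. By the Cauchy–Schwarz inequality, the two relevant sides of the triangle with indices $j,l$ have squared length at most $2^jS_{jl}$. Apply (3) with $s=2^j\rho/N$ and sum over $l$. The level $j$ then contributes at most

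$$2^{-j}\omega(2^j\rho/N)\Big(\frac N2+\frac{N^2S}{\rho^2}\Big).$$

For the first term, observe that $\|x_N-x_i\|^2\le(N-i)S$. Averaging the inequality $\|x_N-u\|^2\le2\|x_i-u\|^2+2(N-i)S$ over $i=1,\dots,N$ gives $\|x_N-u\|^2\le2T/N+NS$. The same bound holds for $\|x_N-x_0\|^2$. By (3) with $s=\rho$,

$$\Delta(u,x_N,x_0)\le\frac{\omega(\rho)}N\Big(N+\frac{2T+N^2S}{\rho^2}\Big).$$

The total is at most $2W_N(\rho)\big(N+(T+N^2S)/\rho^2\big)$, which proves (8).

Now define

$$R(y):=\sup\Big\{\sum_{i=1}^n\big[\Delta(u,x_i,x_{i-1})-Q(x_i,x_{i-1})\big]:\ n\ge0,\ x_0=y,\ x_1,\dots,x_n\in C\Big\}.$$

The choice $n=0$ gives $R\ge0$. Given any chain, we can make its number of links a multiple of $N$ by placing fewer than $N$ copies of $y$ in front of it. Each new link contributes $-Q(y,y)$, since $\Delta(u,y,y)=0$. The sum over the enlarged chain is nonpositive by (8). Hence $R(y)\le NQ(y,y)$, which is (6).

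Finally, placing $y$ in front of a chain that starts at $x$ gives $R(y)\ge\Delta(u,x,y)-Q(x,y)+R(x)$, which is (7). $\Box$

## 3 The auxiliary problem principle with variable steps

We consider the iteration of [8] with positive steps $\epsilon_0\ge\epsilon_1\ge\cdots$.

**Algorithm 3.1.**

1. Choose $y^0\in K$ and set $k=0$.
2. Compute the solution $y^{k+1}$ of
$$\min_{x\in K}\,[\epsilon_kf(x,y^k)-\langle G'(y^k),x\rangle+G(x)].$$
3. Increase $k$ by one and return to step 2.

For a solution $y^*$ of EP we write $\Lambda(x):=H(y^*,x)$ and $r_k:=\|y^k-y^*\|$.

**Lemma 3.1** *Let (i) and (iv) hold. Let Algorithm 3.1 be run on a closed convex set $C\subseteq K$ that contains $y^*$ and on which $f$ has defect $\omega$. Take $\rho,N,A,R$ as in Proposition 2.1, with $u=y^*$, and put $E_k:=\Lambda(y^k)+\epsilon_kR(y^k)$. Then $E_k\ge\frac b2r_k^2$ and, whenever $2\epsilon_kAN^2\le b\rho^2$,*

$$E_{k+1}\le E_k+\epsilon_k\Big[f(y^*,y^{k+1})+A\Big(1+\frac{r_{k+1}^2}{\rho^2}\Big)\Big]. \tag{9}$$

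**Proof.** The first claim follows from (iv) and $R\ge0$. For the second, insert (7), with $x=y^{k+1}$ and $y=y^k$, into (4). The term in $\|y^{k+1}-y^k\|^2$ is absorbed by the left side, and $\epsilon_{k+1}R(y^{k+1})\le\epsilon_kR(y^{k+1})$. $\Box$

**Theorem 3.1** *Assume (i), (iv), (v′) and*

- *(iii′) EP has a solution $y^*$ such that $\sup\{f(y^*,x):x\in K,\ s\le\|x-y^*\|\le t\}<0$ whenever $0<s<t$.*

*Let the steps be nonincreasing, with $\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$. Then the sequence of Algorithm 3.1 converges strongly to $y^*$ in each of the following cases:*

*(a) the sequence is bounded, as happens when $K$ is bounded;*

*(b) $\epsilon_0\le\bar\epsilon$, where $\bar\epsilon>0$ depends only on $K,f,G$ and $y^0$;*

*(c) inequality (2) holds, and $f$ has defect $\omega$ on the whole of $K$, with $\omega(0+)=0$.*

*In particular, (i)–(iv) and such a global defect give strong convergence for all $y^0$ and all $\epsilon_0$.*

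**Proof.** Fix $\rho>r_0$ and let $C:=\{x\in K:\|x-y^*\|\le\rho\}$. By (v′), $f$ has a defect $\omega$ on $C$ with $\omega(0+)=0$. We first study the algorithm run on $C$.

Let $\eta>0$. We choose, in this order:

- $s\in(0,\rho)$ such that $\Lambda(x)\le\eta$ when $\|x-y^*\|\le s$;
- $A>0$ such that $f(y^*,x)\le-3A$ for all $x\in C$ with $\|x-y^*\|\ge s$, by (iii′);
- $N$ such that $2W_N(\rho)\le A$, by (5).

Then $0\le R\le2NA$ on $C$. Put

$$\epsilon(\eta):=\min\Big\{\frac{b\rho^2}{2AN^2},\ \frac{\eta}{2NA}\Big\}.$$

Suppose that $\epsilon_k\le\epsilon(\eta)$. If $r_{k+1}\ge s$, the square bracket in (9) is at most $-A$. If $r_{k+1}<s$, then $E_{k+1}\le2\eta$. In both cases

$$E_{k+1}\le\max\{E_k-A\epsilon_k,\ 2\eta\}. \tag{10}$$

This holds for all large $k$. Since $E_k\ge0$ and $\sum\epsilon_k=\infty$, the sequence $E_k$ eventually enters $[0,2\eta]$ and remains there. Thus $\limsup r_k^2\le4\eta/b$. As $\eta$ is arbitrary, the sequence generated on $C$ converges strongly to $y^*$.

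(a) A bounded sequence generated on $K$ lies in $C$ for some $\rho$. It is then also the sequence generated on $C$.

(b) Choose $\rho$ with $\frac b2\rho^2>\Lambda(y^0)+2$, and let $\bar\epsilon:=\epsilon(1)$. For the sequence generated on $C$ we have $E_0\le\Lambda(y^0)+1$, and (10) holds for all $k$ with $\eta=1$. Hence $E_k\le\Lambda(y^0)+2$ and $r_k<\rho$ for all $k$. Each $y^{k+1}$ is therefore a local minimizer of the auxiliary problem on $K$, and a global one by convexity. So the sequences generated on $C$ and on $K$ coincide.

(c) We now apply Lemma 3.1 with $C=K$. Choose $\rho>0$ such that $\Lambda(x)\le1$ for $\|x-y^*\|\le\rho$. Put $A:=a\rho^2/2$ and take $N$ with $2W_N(\rho)\le A$. For large $k$, (2) and (9) give

$$E_{k+1}\le E_k-\frac{a\epsilon_k}2\,(r_{k+1}^2-\rho^2). \tag{11}$$

Either $E_{k+1}\le E_k$, or $r_{k+1}<\rho$ and then $E_{k+1}\le1+2NA\epsilon_0$. Thus $\{y^k\}$ is bounded, and (a) applies. $\Box$

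**Remark 3.1** It is not necessary to know $\bar\epsilon$, since one can use expanding truncations as in stochastic approximation. Reset $y^{k+1}$ to $y^0$ whenever $\|y^{k+1}-y^0\|$ exceeds one plus the number of earlier resets, and leave the steps unchanged. Take $\rho$ as in the proof of (b). After a reset at which $\epsilon_k\le\bar\epsilon$ and the threshold exceeds $2\rho$, no further reset can occur. So there are finitely many resets, the sequence is bounded, and (a) applies to its tail.

The same argument gives an explicit error bound for every modulus. We need the condition

$$\Lambda(x)\le\frac B2\|x-y^*\|^2,\quad\forall x\in K,\qquad\text{with } B\ge b, \tag{12}$$

which holds if $G'$ is Lipschitz on $K$.

**Theorem 3.2** *Assume (i) and (iv). Let $y^*$ be a solution satisfying (2) and (12), and let $f$ have defect $\omega$ on $K$. Let $\rho>0$ and $N=2^m$ satisfy $W_N(\rho)\le a\rho^2/4$. If the steps are nonincreasing and $\epsilon_l\le b/(aN^2)$, then*

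$$r_n^2\le\frac{2B}b\,r_l^2\prod_{k=l}^{n-1}\Big(1+\frac{a\epsilon_k}{2B}\Big)^{-1}+\frac{3B}b\,\rho^2,\quad\forall n\ge l. \tag{13}$$

**Proof.** With $A=a\rho^2/2$, Lemma 3.1 gives (11) for all $k\ge l$. For these $k$, (6) gives $\epsilon_kR(y^k)\le\frac b2(\rho^2+r_k^2)$. By (12),

$$D_k:=E_k-\tfrac32B\rho^2\le B(r_k^2-\rho^2).$$

Hence (11) implies $\big(1+\frac{a\epsilon_k}{2B}\big)D_{k+1}\le D_k$. We iterate this inequality, and conclude from $D_l\le Br_l^2$ and $\frac b2r_n^2\le D_n+\frac32B\rho^2$. $\Box$

**Corollary 3.1** *Assume (i), (iv), (2) and (12), and let $f$ have defect $Lt^p$ on $K$, with $L>0$ and $0<p<2$. Let $\gamma$ be given by (1), and take*

$$\epsilon_k=\frac\tau{k+k_0},\qquad\tau>\frac{2B}a\Big(2\gamma+\log_2\frac{2B}b\Big),\qquad k_0\ge\frac{a\tau}b .$$

*Then $r_n\le c\,v_n$ for $n\ge1$, where $v_n=n^{-\gamma}$ if $p\ne1$ and $v_n=n^{-1/2}\log(n+1)$ if $p=1$. The constant $c$ depends only on $a,b,B,L,p,\tau,k_0$ and an upper bound for $r_0$.*

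**Proof.** We have

$$W_N(\rho)=L\rho^pN^{-p}\sum_{j=0}^m2^{j(p-1)}. \tag{14}$$

The factor multiplying $L\rho^p$ is $O(N^{-p})$ if $p<1$, equals $(1+\log_2N)/N$ if $p=1$, and is $O(N^{-1})$ if $p>1$.

For $n\ge2$ put $l=\lfloor n/2\rfloor$, and let $N$ be the largest power of two with $N^2\le b/(a\epsilon_l)$. It exists because $\epsilon_l\le b/a$, and it is of order $\sqrt n$. By (14), the positive solution $\rho$ of $W_N(\rho)=a\rho^2/4$ is $O(v_n)$. Thus (13) reads

$$r_n^2\le q_nr_l^2+c_1v_n^2,\qquad\text{where}\quad q_n\to\frac{2B}b\,2^{-a\tau/(2B)}<4^{-\gamma}.$$

Since $v_l^2/v_n^2\to4^\gamma$, there are $q<1$ and $n_0$ such that $r_n^2/v_n^2\le q\,r_l^2/v_l^2+c_1$ for $n\ge n_0$. The terms with $n<n_0$ are bounded by (13), applied from the index $0$ with $N=1$. Induction on $n$ completes the proof. $\Box$

**Remark 3.2** For $p=2$, (14) gives $W_N(\rho)\le2L\rho^2/N$. If $L\ge a$, a power of two $N\in[8L/a,16L/a)$ is admissible in Theorem 3.2 for every $\rho$. Letting $\rho\to0$ in (13), we obtain linear convergence for each constant step $\epsilon\le ab/(256L^2)$. This covers (v), with $L=\max\{a,\alpha+\beta\}$. When $\beta<a$, the range of constant steps in [8] is larger than this one.

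## 4 Sharpness of the hypotheses and of the rates

We first test Algorithm 3.1 on the familiar rotation example.

**Proposition 4.1** *Let $X$ be the Euclidean plane, $G=\frac12\|\cdot\|^2$ and $a>0$.*

*(a) Let $\omega$ be a modulus with $\omega(t)/t^2\to\infty$ as $t\downarrow0$. For every constant step there are a problem satisfying (i)–(iii), with defect $\omega$, and a starting point for which $y^k\not\to y^*$.*

*(b) Let $1\le p<2$, $L>0$ and $n\ge1$. There are a problem satisfying (i)–(iii), with defect $Lt^p$, and a starting point such that $r_n\ge c\,n^{-\gamma}$ for every choice of the steps. Here $c>0$ depends only on $a,L,p$.*

**Proof.** Let $K$ be the disc of radius $\rho$ centred at the origin, and let $\|y^0\|=\rho$. For $M\ge a$ put $F:=aI+\sqrt{M^2-a^2}\,J$, where $J$ is the rotation by a right angle. Then $f(x,y):=\langle Fy,x-y\rangle$ satisfies (i)–(iii), and $y^*=0$. Since $\Delta(x,y,z)=\langle F(z-y),x-y\rangle$ and $\|F\|=M$, $f$ has defect $\omega$ as soon as $M\le\omega(2\rho)/(2\rho)^2$. The algorithm projects $y^k-\epsilon_kFy^k$ onto $K$, so

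$$r_{k+1}^2=\min\{\rho^2,\ (1-2a\epsilon_k+M^2\epsilon_k^2)\,r_k^2\}.$$

(a) Take $M\ge a$ with $M^2\ge2a/\epsilon$, and then $\rho$ small enough. We get $r_k=\rho$ for all $k$.

(b) Take $M=a\sqrt{2n}$ and $2\rho=(L/M)^{1/(2-p)}$. The factor of $r_k^2$ is at least $1-a^2/M^2$. Hence $r_n^2\ge(1-\frac1{2n})^n\rho^2\ge\rho^2/2$. $\Box$

We turn to a much wider class of algorithms. An *explicit method* on $K$ is a deterministic rule which, for each $n\ge0$, chooses a point $z^n\in K$ and an approximation $w^n\in X$ from the entire functions $f(\cdot,z^0),\dots,f(\cdot,z^{n-1})$. No limit is placed on memory or computation. Algorithm 3.1, with any $G$, is of this type. So are the extragradient, subgradient and line search schemes that use $f$ only on $K\times K$.

We follow the resisting oracle technique of Nemirovski and Yudin [10], with maxima of shifted signed coordinates as in [6]. The additional point is to hide the later coordinates from a whole function $f(\cdot,z^i)$ while preserving (ii).

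Let $K=\{x:|x_j|\le\sigma_j\ \forall j\}$ be a box in a Euclidean space or in $\ell^2$, with $\sigma_j>0$ and $\sum\sigma_j^2<\infty$. Put $\xi_j(x):=x_j/\sigma_j$ and $|x|_\infty:=\sup_j|\xi_j(x)|$. On the span of a finite-dimensional subset of $K$, the norms $|\cdot|_\infty$ and $\|\cdot\|$ are equivalent. So continuity of $f(x,\cdot)$ for $|\cdot|_\infty$ implies (ii).

Given a finite or infinite list of distinct indices $j_0,j_1,\dots$ and signs $\theta_0,\theta_1,\dots$, put

$$\delta_i:=4^{-i-1},\qquad\psi_i:=\theta_i\xi_{j_i}+\delta_i,\qquad h_i:=\max_{l\le i}\psi_l,\qquad h:=\sup_l\psi_l .$$

Beyond the end of a finite list we set $h_i=h$.

**Lemma 4.1** *Suppose that points $z^i\in K$ are given for $i$ in an initial segment of the list, and that*

$$\theta_i\xi_{j_i}(z^i)=|\xi_{j_i}(z^i)|\ge|\xi_{j_l}(z^i)|-\delta_{i+1},\quad\forall l>i. \tag{15}$$

*Then there is a function $g:K\times K\to[-1,5/4]$ such that:*

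*(a) $g(\cdot,y)$ is convex and l.s.c., and $g(x,\cdot)$ is continuous for $|\cdot|_\infty$;*

*(b) $g(x,y)\le h(x)$ and $|g(x,y)-h(y)|\le|x-y|_\infty$;*

*(c) $h(z^i)>0$, and both $h(z^i)$ and $g(\cdot,z^i)$ depend only on the data $z^l,j_l,\theta_l$ with $l\le i$.*

**Proof.** Let $\chi_i(y):=\max\{0,\,1-|y-z^i|_\infty/\delta_{i+1}\}$ if $z^i$ is given, and $\chi_i:=0$ otherwise. If $\chi_i(y)>0$ and $l>i$, then (15) and $\delta_i=4\delta_{i+1}$ give

$$\psi_l(y)\le|\xi_{j_i}(z^i)|+3\delta_{i+1}\le\psi_i(y).$$

Therefore $h(y)=h_i(y)$ whenever $\chi_i(y)>0$.

Put $\pi_i:=\prod_{l<i}(1-\chi_l)$ and $\pi_\infty:=\lim_i\pi_i$, and define

$$g(x,y):=h_0(x)+\sum_{i\ge1}\pi_i(y)\,[h_i(x)-h_{i-1}(x)]. \tag{16}$$

The differences $h_i(x)-h_{i-1}(x)$ are nonnegative and summable. So the series converges uniformly in $y$, and $g(x,\cdot)$ is continuous for $|\cdot|_\infty$. Summation by parts gives

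$$g(x,y)=\sum_{i\ge0}\pi_i(y)\chi_i(y)\,h_i(x)+\pi_\infty(y)\,h(x),$$

with nonnegative weights of sum one. The functions $h_i$ and $h$ are convex, l.s.c. and 1-Lipschitz for $|\cdot|_\infty$. They take values in $[-1,5/4]$ and do not exceed $h$. The function $g(\cdot,y)$ inherits these properties. Every function with a positive weight equals $h(y)$ at $x=y$, so $g(y,y)=h(y)$. This proves (a) and (b).

Finally, $\chi_i(z^i)=1$. Hence $h(z^i)=h_i(z^i)\ge\delta_i$, and for $y=z^i$ the series (16) stops at the index $i$. $\Box$

**Theorem 4.1** *Let $a>0$.*

*(a) Let $\omega$ be a modulus with $\omega(0+)>0$. There is a compact convex set $K\subset\ell^2$ such that, for every explicit method, some $f$ satisfying (i)–(iii), with defect $\omega$ on $K$, gives $w^n\not\to y^*$.*

*(b) Let $0<p\le1$, $L>0$ and $n\ge1$. There is a cube $K\subset\mathbb R^{2n}$ such that, for every explicit method, some $f$ satisfying (i)–(iii), with defect $Lt^p$ on $K$, gives*

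$$\|w^n-y^*\|\ge\frac12\Big(\frac L{32a}\Big)^{1/(2-p)}n^{-\gamma}.$$

**Proof.** (a) It is enough to give the construction with $a=1$ and $\Delta\le13$. Indeed, we may then replace $K$ by $sK$ and $f$ by $as^2f(x/s,y/s)$, where $s>0$ and $13as^2\le\omega(0+)$.

Take $\sigma_j=2^{-j}$ for $j\ge0$, and let $J_0:=\{5,6,\dots\}$. When the method presents $z^i$, choose an infinite subset $J$ of $J_i$ on which $j\mapsto|\xi_j(z^i)|$ oscillates by at most $\delta_{i+1}$. Put $j_i:=\min J$ and $J_{i+1}:=J\setminus\{j_i\}$, and choose $\theta_i$ so that $\theta_i\xi_{j_i}(z^i)\ge0$. Give the method the function

$$x\mapsto g(x,z^i)-h(z^i)+\langle z^i,x-z^i\rangle .$$

All later indices belong to $J$, so (15) holds, and this reply is already determined by Lemma 4.1(c).

Having fixed the whole sequence, define

$$\varphi^\pm(x):=\max\Big\{h(x),\ \pm\frac{x_0}8-\frac12\Big\},\qquad\lambda(y):=\min\{1,\max\{0,-4h(y)\}\},$$

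$$f^\pm(x,y):=(1-\lambda(y))\,g(x,y)+\lambda(y)\varphi^\pm(x)-\varphi^\pm(y)+\langle y,x-y\rangle .$$

If $\lambda(y)<1$, then $h(y)>-1/4$, and so $\varphi^\pm(y)=h(y)=g(y,y)$. Hence $f^\pm$ vanishes on the diagonal. Conditions (i) and (ii) follow from Lemma 4.1(a), since $\lambda$ and $\varphi^\pm$ are continuous for $|\cdot|_\infty$. Moreover

$$f^\pm(x,y)\le\varphi^\pm(x)-\varphi^\pm(y)+\langle y,x-y\rangle, \tag{17}$$

which gives (iii) with $a=1$. The term $\langle y,x-y\rangle$ contributes at most $(\operatorname{diam}K)^2=16/3$ to the defect. The rest of $f^\pm$ is at most $9/4$ in absolute value. Thus $\Delta\le16/3+27/4<13$.

Since $h(z^i)>0$, both $f^+(\cdot,z^i)$ and $f^-(\cdot,z^i)$ coincide with the reply given. The method therefore produces the same sequence $\{w^n\}$ for both problems.

It remains to separate their solutions $y^\pm$. By (17), $y^\pm$ minimizes $\Phi^\pm:=\varphi^\pm+\frac12\|\cdot\|^2$ on $K$. Consider the point with $x_0=\mp1/8$, with $\xi_{j_i}(x)=-\theta_i$ for all $i$, and with the other coordinates zero. At this point $h=-3/4$. Since $\sum_{j\ge5}4^{-j}=1/768$, we get

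$$\min_K\Phi^\pm\le-\frac12-\frac1{128}+\frac12\cdot\frac1{768}.$$

On the other hand, $\Phi^\pm(x)\ge-\frac12-\frac1{128}+\frac12(x_0\pm\frac18)^2$ on $K$. It follows that $|y_0^\pm\pm\frac18|<\frac1{24}$, and so $\|y^+-y^-\|>1/6$. The sequence $\{w^n\}$ cannot converge to both solutions.

(b) In $\mathbb R^{2n}$ take all $\sigma_j$ equal to $\sigma:=(L/(32an))^{1/(2-p)}$. Put $\kappa:=4an\sigma^2$ and

$$f(x,y):=\kappa\,[g(x,y)-h(y)]+a\langle y,x-y\rangle .$$

For $i<n$, let $j_i$ maximize $|\xi_j(z^i)|$ among the unused indices, choose $\theta_i$ as before, and reply with $f(\cdot,z^i)$. Complete the list with the $n$ remaining indices, and give all of them the sign $+1$ or all of them the sign $-1$. In both cases (15) holds. By Lemma 4.1, we obtain two problems that satisfy (i)–(iii) and lead to the same $w^n$.

Let $t:=\max\{\|x-y\|,\|y-z\|\}$. Each side of the triangle has length at most $2\min\{1,t/\sigma\}$ for $|\cdot|_\infty$. Since $t^2\le8n\sigma^2$, we also have $at^2\le2\kappa\min\{1,t/\sigma\}$. By Lemma 4.1(b),

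$$\Delta(x,y,z)\le8\kappa\min\{1,t/\sigma\}\le8\kappa\,(t/\sigma)^p=Lt^p .$$

As in (a), the solution of either problem minimizes $\kappa h+\frac a2\|\cdot\|^2$. Comparison with the vertex where $\xi_{j_i}=-\theta_i$ for all $i$ gives $\kappa h(y^*)\le-\frac34\kappa+\frac14\kappa$. Thus $\theta_i\xi_{j_i}(y^*)\le-1/2$ for all $i$. The two solutions differ by at least $\sigma$ in each of $n$ coordinates. So one of them is at distance at least $\sigma\sqrt n/2$ from $w^n$, which is the stated bound. $\Box$

**Remark 4.1** The problems in Proposition 4.1(b) and Theorem 4.1(b) depend on $n$, but their diameters remain bounded. With $G=\frac12\|\cdot\|^2$, Corollary 3.1 applies to all of them with a single constant. The upper and lower bounds therefore agree up to a constant factor for every $p\in(0,2)$ other than $1$.

## 5 Applications to finite-dimensional problems and variational inequalities

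In finite dimension, no hypothesis on the defect has to be made.

**Proposition 5.1** *Let $\dim X<\infty$. If (i) and (ii) hold and $f(x,y)+f(y,x)\le0$ on $K\times K$, then (v′) holds. Consequently, Theorem 3.1(a),(b) and Remark 3.1 are valid under (i)–(iv) alone.*

**Proof.** We show that $f$ is jointly l.s.c. Let $(x_k,y_k)\to(x,y)$ in $K\times K$. By (ii), the convex functions $f(\cdot,y_k)$ converge pointwise to $f(\cdot,y)$. Hence they converge uniformly on compact subsets of the relative interior $\operatorname{ri}K$ [12, Theorem 10.8].

Take $u\in\operatorname{ri}K$ and $s\in(0,1)$. The points $u_k:=(1-s)x_k+su$ and their limit belong to $\operatorname{ri}K$. By convexity, $(1-s)f(x_k,y_k)\ge f(u_k,y_k)-sf(u,y_k)$, so

$$(1-s)\liminf_kf(x_k,y_k)\ge f((1-s)x+su,y)-sf(u,y).$$

Letting $s\downarrow0$ and using (i), we obtain $\liminf_k f(x_k,y_k)\ge f(x,y)$.

Now let $C\subseteq K$ be compact. Then $f$ is bounded below on $C\times C$, and it is bounded above because $f(x,y)\le-f(y,x)$. The same two facts show that $f$ is continuous at each point of the diagonal. By compactness, $f(x,y)\to0$ uniformly as $\|x-y\|\to0$ in $C$. This implies (v′). $\Box$

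Next, let $F:K\to X^*$, and let $\phi:K\to\mathbb R$ be convex and l.s.c. The generalized variational inequality is the problem EP with

$$f(x,y)=\langle F(y),x-y\rangle+\phi(x)-\phi(y).$$

**Proposition 5.2** *Let $F$ be strongly monotone, weakly continuous on finite-dimensional subsets of $K$, and bounded on bounded sets. Then (i)–(iii) and (v′) hold. If $F$ is Hölder continuous on $K$, with exponent $\nu\in(0,1]$ and constant $L$, then $f$ has defect $Lt^{1+\nu}$.*

**Proof.** Conditions (i)–(iii) are immediate. The other claims follow from the formula $\Delta(x,y,z)=\langle F(z)-F(y),x-y\rangle$. $\Box$

Vanishing steps are classical for variational inequalities [4]. Here no continuity or growth condition on $\phi$ is involved. For $F=0$ and $\phi$ strongly convex, (iii) fails, but (2) holds and $\Delta=0$. So Theorem 3.1 also covers constrained minimization directly, where the algorithm is the proximal method of [3].

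The following example separates (v′) from (v), from continuity of $f$ and from the existence of subgradients.

**Example 5.1** In $\ell^2$, let $\phi(x):=\sum_{j\ge1}j^2x_j^2$ and $K:=\{\phi\le1\}$. For $0<p<2$ put

$$f(x,y):=\sum_{j\ge1}j^{2-p}y_j(x_j-y_j)+\phi(x)-\phi(y).$$

Conditions (i)–(iii) hold with $a=1$. For $u\in K-K$, Hölder's inequality gives

$$\sum_j j^{2-p}u_j^2\le\phi(u)^{1-p/2}\|u\|^p\le4\|u\|^p.$$

Hence $f$ has defect $4t^p$, and Corollary 3.1 applies with $G=\frac12\|\cdot\|^2$.

Let $e_j$ be the unit vectors and $x^j:=e_j/j$, so that $x^j\to0$. Then $\Delta(x^j,0,x^j)=\|x^j\|^p$, and (v) fails. Also $f(x^j,0)=1$ and $f(0,x^j)<-1$, so $f$ is discontinuous in each variable. Finally, at the point with $y_j=1/(2j^2)$, a subgradient of $f(\cdot,y)$ relative to $K$ would have the coordinates $(j^{2-p}+2j^2)y_j$. These are not square summable, so no subgradient exists there.

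## 6 Concluding remarks

Among the problems that satisfy (i)–(iv) and have a given defect $\omega$, the behaviour of the auxiliary problem principle is decided by $\omega$ near the origin. If $\omega(0+)=0$, the original iteration converges for all nonincreasing, vanishing, nonsummable steps. If $\omega(0+)>0$, no explicit method converges on all of these problems.

Several questions remain. For $p=1$ our upper and lower bounds differ by a factor $\log n$. For $p>1$ the lower bound concerns Algorithm 3.1 only, and does not apply to methods with extrapolation. We have also not determined whether the monotonicity of the steps, which is not required in [7], can be dropped from Theorem 3.1.
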